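# A short proof of the limit theorem for stepwise estimation of pair-copula constructions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of Hobæk Haff's theorem that the stepwise semiparametric (SSP) estimator of a pair-copula construction is consistent and asymptotically normal. No limit theorem for rank statistics or weighted empirical processes is used. Their place is taken by one moment inequality, which comes from the variance of the binomial distribution and requires less integrability than the original statement. Efficiency for the Gaussian copula then follows from a matrix identity, in all dimensions at once. We also make explicit a local uniformity requirement on the scores, and show by an example that it cannot simply be omitted.

## 1. Introduction

Copulae allow the dependence between variables to be modelled separately from their margins. Beyond two dimensions, a common choice is the pair-copula construction (PCC), which stacks bivariate copulae in levels (Joe [13], Bedford and Cooke [2]). It is usually fitted as proposed by Aas *et al.* [1]: the data are replaced by normalised ranks, and the levels are estimated one after another.

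Hobæk Haff [9] gave the large-sample theory of this stepwise semiparametric (SSP) estimator. Her main theorem states that it is consistent and asymptotically normal. She deduces this from a theorem of Tsukahara [18], so the work lies in the underlying central limit theorem for multivariate rank statistics with unbounded scores. The classical proof of such a result controls several remainder terms by weighted supremum bounds for the empirical process (Ruymgaart *et al.* [16]). Berghaus *et al.* [3] and Fermanian and Poignard [6] use the weighted empirical copula process and multivariate integration by parts. Gauss and Nagler [7], who let the dimension of the PCC grow, use weighted bounds and second derivatives of the scores. The second theorem of [9], efficiency for the Gaussian copula, is obtained from a covariance computation in three dimensions and an induction on the dimension.

Our aim is to prove both theorems with less machinery. The point is that the error of an empirical distribution function is needed only at the sample points, and only on average. At a sample point, that error is a shifted binomial variable, and its variance suffices to deal with the boundary of the unit cube.

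Several ingredients are old. Combining a moment inequality with an approximation of the score is the method of Hájek [8] for simple linear rank statistics. Our weight function appears in Hoeffding [11], and Denker and Rösler [5] give a related elementary treatment of those statistics. The ratio bounds in Lemma 1(i) are standard and are used in [16]. The projection in Section 2.2 is that of Hoeffding [10]. A projection and a fixed-point argument also occur in [7]. For efficiency, we use the normal submodel of Klaassen and Wellner [14] (see also Hoff *et al.* [12]), and we calculate with quadratic forms in the manner of Segers *et al.* [17].

Section 2 treats rank statistics. Section 3 states the two theorems, proves the main one and compares our conditions with the original ones. The examples in Section 4 explain the differences and are not needed for the proofs. Section 5 concludes, and the Gaussian case is proved in the Appendix.

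We observe independent vectors $\mathbf X_1,\dots,\mathbf X_n$ from an absolutely continuous $d$-variate distribution with strictly increasing margins $F_j$ and copula $C$. Put
$$U_{jk}=F_j(X_{jk}),\qquad \hat U_{jk}=\frac1{n+1}\sum_{l=1}^n I(X_{jl}\le X_{jk}),$$
and collect these in the vectors $\mathbf U_k$ and $\hat{\mathbf U}_k$. The latter are the pseudo-observations. We write $\mathbf U=(U_1,\dots,U_d)$ for a generic vector with law $C$, $\partial_j$ for $\partial/\partial u_j$, and $|\cdot|$ for the Euclidean norm. For a simplified D-vine, the copula density is
$$c(\mathbf u;\theta)=\prod_{\ell=1}^{d-1}\prod_{i=1}^{d-\ell}c_{i,i+\ell|v}\bigl(C_{i|v}(u_i|\mathbf u_v),\,C_{i+\ell|v}(u_{i+\ell}|\mathbf u_v)\bigr),\qquad v=\{i+1,\dots,i+\ell-1\}.$$
Let $\theta_\ell$ gather the parameters that first appear at level $\ell$, so that pair-copulae may share parameters. The logarithm of the inner product is denoted by $\psi_\ell(\mathbf u;\theta_1,\dots,\theta_\ell)$.

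## 2. Multivariate rank statistics

For a function $f$ on $(0,1)^d$, possibly vector-valued, the effect of using pseudo-observations is
$$\Delta_nf=\frac1n\sum_{k=1}^n\{f(\hat{\mathbf U}_k)-f(\mathbf U_k)\}.$$

### 2.1. Pseudo-observations

Define $w(s)=\sqrt{s(1-s)}$ and $D_{jk}=\sqrt n(\hat U_{jk}-U_{jk})$. For $\lambda>1$, let
$$N(\mathbf u)=\Bigl\{\mathbf v:\ \frac{v_j}{u_j}\text{ and }\frac{1-v_j}{1-u_j}\text{ lie in }[\lambda^{-1},\lambda]\text{ for all }j\Bigr\},\qquad g^*(\mathbf u)=\sup_{\mathbf v\in N(\mathbf u)}|g(\mathbf v)|.$$
The set $N(\mathbf u)$ is a compact box in $(0,1)^d$ containing $\mathbf u$. Let $A_n$ be the event that $\hat{\mathbf U}_k\in N(\mathbf U_k)$ for all $k$. The dependence of $N$, $g^*$ and $A_n$ on $\lambda$ is suppressed.

**Lemma 1.** (i) *As $\lambda\to\infty$, $\inf_n\mathrm P(A_n)\to1$.*

(ii) *For every $j$ and every measurable $G\ge0$,*
$$\mathrm E\Bigl[I(A_n)\,\frac1n\sum_{k=1}^n|D_{jk}|\,G(\mathbf U_k)\Bigr]\le2\lambda\,\mathrm E[w(U_j)G(\mathbf U)].\tag{1}$$

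**Proof.** (i) Uniform order statistics are jointly distributed as $S_k/S_{n+1}$, $k\le n$, where the $S_k$ are partial sums of independent standard exponential variables. Their ratios to $k/(n+1)$ lie in $[1/M,M]$, where
$$M=\sup_{k\ge1}(S_k/k)\big/\inf_{k\ge1}(S_k/k).$$
By the strong law of large numbers, $M<\infty$ almost surely. Applying this to the $U_{jk}$ and to the $1-U_{jk}$ gives $\mathrm P(A_n^c)\le2d\,\mathrm P(M>\lambda)$.

(ii) We have
$$D_{jk}=\frac{\sqrt n}{n+1}\sum_{l\ne k}\{I(U_{jl}\le U_{jk})-U_{jk}\}+\frac{\sqrt n}{n+1}(1-2U_{jk}).\tag{2}$$
Given $\mathbf U_k$, the sum is a centred binomial variable with variance $(n-1)w(U_{jk})^2$. The first term therefore has conditional mean absolute value at most $w(U_{jk})$. On $A_n$, the second is bounded by $\sqrt n/(n+1)\le w(\hat U_{jk})\le\lambda w(U_{jk})$. Multiply by $G(\mathbf U_k)$ and take expectations. $\square$

By (i), it suffices to prove convergence in probability on $A_n$, for each fixed $\lambda$.

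We fix smooth functions $\chi_m:(0,1)^d\to[0,1]$ with compact support that equal $1$ on $[1/m,1-1/m]^d$, and put $\varepsilon_m=(1-\chi_m)^*$. Since $N(\mathbf u)$ is compact, $\varepsilon_m(\mathbf u)=0$ for large $m$. By dominated convergence,
$$\lim_{m\to\infty}\mathrm E[\varepsilon_m(\mathbf U)G(\mathbf U)]=0\quad\text{whenever }\mathrm E|G(\mathbf U)|<\infty.\tag{3}$$

### 2.2. Linearisation

Define
$$W_j[g](s)=\int g(\mathbf u)\{I(s\le u_j)-u_j\}\,\mathrm dC(\mathbf u).$$
The variable $I(U_j\le u_j)-u_j$ has mean zero and standard deviation $w(u_j)$. Minkowski's integral inequality thus gives
$$\bigl(\mathrm E|W_j[g](U_j)|^2\bigr)^{1/2}\le\mathrm E[w(U_j)|g(\mathbf U)|].\tag{4}$$
When the right-hand side is finite, $W_j[g](U_j)$ is almost surely well defined and has mean zero.

**Proposition 1.** *Let $f$ be continuously differentiable, with $\mathrm E[w(U_j)(\partial_jf)^*(\mathbf U)]<\infty$ for all $j$ and $\lambda$. Then*
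$$\sqrt n\,\Delta_nf=\frac1{\sqrt n}\sum_{k=1}^n\sum_{j=1}^dW_j[\partial_jf](U_{jk})+o_P(1).$$

**Proof.** By the fundamental theorem of calculus,
$$\sqrt n\,\Delta_nf=\sum_{j=1}^dT_j(\partial_jf),\qquad T_j(g)=\frac1n\sum_{k=1}^nD_{jk}\int_0^1g\bigl(\mathbf U_k+s(\hat{\mathbf U}_k-\mathbf U_k)\bigr)\,\mathrm ds.\tag{5}$$
Fix $j$, and let $r_n(g)=T_j(g)-n^{-1/2}\sum_kW_j[g](U_{jk})$, which is linear in $g$. On $A_n$, the $k$th segment in (5) lies in $N(\mathbf U_k)$. Hence (1) and (4) give
$$\mathrm E[I(A_n)|r_n(g)|]\le3\lambda\,\mathrm E[w(U_j)g^*(\mathbf U)].$$
For $g=(1-\chi_m)\partial_jf$, this bound is free of $n$ and tends to zero as $m\to\infty$, by (3). It remains to show that $r_n(g)=o_P(1)$ when $g$ is continuous with compact support.

Such a $g$ is bounded and uniformly continuous. Further, $\max_k|\hat{\mathbf U}_k-\mathbf U_k|\to0$ by the Glivenko–Cantelli theorem, and $n^{-1}\sum_k|D_{jk}|=O_P(1)$ by Lemma 1. We may therefore replace the integral in (5) by $g(\mathbf U_k)$, and (2) yields
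$$T_j(g)=n^{-3/2}\sum_{k\ne l}a_{kl}+o_P(1),\qquad a_{kl}=g(\mathbf U_k)\{I(U_{jl}\le U_{jk})-U_{jk}\}.$$
The bounded variable $a_{kl}-W_j[g](U_{jl})$ has conditional mean zero given $\mathbf U_k$, and also given $\mathbf U_l$. Two such variables are thus uncorrelated unless they have the same index set $\{k,l\}$. Their sum is $O_P(n)$, and $r_n(g)=o_P(1)$ follows. $\square$

## 3. PCC parameter estimation

### 3.1. The SSP estimator

From now on, $\theta$ is the true parameter and $t=(t_1,\dots,t_{d-1})$ a generic one. At level $\ell$, the SSP procedure maximises $\sum_k\psi_\ell(\hat{\mathbf U}_k;\hat\theta_1,\dots,\hat\theta_{\ell-1},t_\ell)$ over $t_\ell$. As in [9], we identify the estimator with a root of the estimating equations
$$\Psi_n(t)=\frac1n\sum_{k=1}^n\phi(\hat{\mathbf U}_k;t)=0,\qquad\phi=\Bigl(\frac{\partial\psi_1}{\partial t_1},\dots,\frac{\partial\psi_{d-1}}{\partial t_{d-1}}\Bigr).$$
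Write $\dot\phi=\partial\phi/\partial t^T$ and $\mu(t)=\mathrm E\phi(\mathbf U;t)$. Let $\Theta_0$ be a compact convex neighbourhood of $\theta$.

**Condition 1.** The function $\phi(\cdot;\theta)$ is continuously differentiable, $\mathrm E|\phi(\mathbf U;\theta)|^2<\infty$, and $\mathrm E[w(U_j)\{\partial_j\phi(\cdot;\theta)\}^*(\mathbf U)]<\infty$ for all $j$ and $\lambda$.

**Condition 2.** The derivative $\dot\phi$ is continuous on $(0,1)^d\times\Theta_0$, and $h=\sup_{t\in\Theta_0}|\dot\phi(\cdot;t)|$ satisfies $\mathrm Eh(\mathbf U)<\infty$. The matrix $\mathcal J=-\mathrm E\dot\phi(\mathbf U;\theta)$ is nonsingular, and $\theta$ is the only zero of $\mu$ in $\Theta_0$.

Given $\mu(\theta)=0$ and the nonsingularity of $\mathcal J$, the last requirement can always be met by shrinking $\Theta_0$.

**Condition 3.** At least one of the following holds.

(a) $\mathrm Eh^*(\mathbf U)<\infty$ for all $\lambda$.

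(b) Each $\phi(\cdot;t)$ is continuously differentiable, and $g_j=\sup_{t\in\Theta_0}|\partial_j\phi(\cdot;t)|$ satisfies $\mathrm E[w(U_j)g_j^*(\mathbf U)]<\infty$ for all $j$ and $\lambda$.

With $\phi=\phi(\mathbf U;\theta)$, define
$$W=W(\mathbf U)=\sum_{j=1}^dW_j[\partial_j\phi(\cdot;\theta)](U_j),\qquad\mathcal K=\mathrm E(\phi\phi^T),\qquad\mathbf B=\operatorname{Var}(W)+\mathrm E(\phi W^T+W\phi^T).$$
These are the matrices defined in [9]. We have centred the indicator in $W_j$, which does not affect covariances.

**Theorem 1.** *Under Conditions 1–3, $\Psi_n$ has a root in $\Theta_0$ with probability tending to one. Any choice $\hat\theta$ of such a root is consistent, and*
$$\sqrt n(\hat\theta-\theta)=\frac1{\sqrt n}\sum_{k=1}^n\mathcal J^{-1}\{\phi(\mathbf U_k;\theta)+W(\mathbf U_k)\}+o_P(1).\tag{6}$$
*In particular,*
$$\sqrt n(\hat\theta-\theta)\xrightarrow{d}\mathcal N(0,\mathbf V^{\rm SSP}),\qquad\mathbf V^{\rm SSP}=\mathcal J^{-1}\mathcal K(\mathcal J^{-1})^T+\mathcal J^{-1}\mathbf B(\mathcal J^{-1})^T.$$

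**Proof.** Proposition 1 and the central limit theorem give
$$\sqrt n\,\Psi_n(\theta)=\frac1{\sqrt n}\sum_{k=1}^n\{\phi(\mathbf U_k;\theta)+W(\mathbf U_k)\}+o_P(1)\xrightarrow{d}\mathcal N(0,\mathcal K+\mathbf B).\tag{7}$$
Put $\delta_n(t)=n^{-1/2}+|t-\theta|$. We claim that, uniformly in $t\in\Theta_0$,
$$\Psi_n(t)=\Psi_n(\theta)+\mu(t)+o_P(1)\,\delta_n(t).\tag{8}$$

Let $f_t=\phi(\cdot;t)-\phi(\cdot;\theta)$. The law of large numbers is uniform over a family that is continuous in a compact parameter and has an integrable envelope (van der Vaart [19], Example 19.8). Applying this to $\dot\phi$ and integrating from $\theta$ to $t$, we get $n^{-1}\sum_kf_t(\mathbf U_k)=\mu(t)+o_P(1)|t-\theta|$, uniformly in $t$.

It remains to bound $\Delta_nf_t$. For fixed $m$, the function $\chi_m\dot\phi$ is uniformly continuous, so $\Delta_n(\chi_mf_t)=o_P(1)|t-\theta|$ uniformly in $t$. For the other part, note that $|f_t|\le|t-\theta|h$. In case (b), we also have
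$$|\partial_j\{(1-\chi_m)f_t\}|\le2(1-\chi_m)g_j+c_m|t-\theta|$$
for a constant $c_m$, since $h$ is bounded on the support of $\chi_m$. Use the definition of $\Delta_n$ in case (a), and (5) in case (b). On $A_n$, this gives
$$\sup_{t\in\Theta_0}\frac{|\Delta_n\{(1-\chi_m)f_t\}|}{\delta_n(t)}\le
\begin{cases}\dfrac2n\displaystyle\sum_k(\varepsilon_mh^*)(\mathbf U_k)&\text{in case (a)},\\[3mm]
\dfrac1n\displaystyle\sum_{j,k}|D_{jk}|\{2(\varepsilon_mg_j^*)(\mathbf U_k)+c_mn^{-1/2}\}&\text{in case (b)}.\end{cases}$$
By (1) and (3), the expectation over $A_n$ of either bound tends to zero as first $n\to\infty$ and then $m\to\infty$. This proves (8).

By Condition 2, $\mu$ is continuous and $\mu(t)=-\mathcal J(t-\theta)+o(|t-\theta|)$. Hence (7) and (8) give $t+\mathcal J^{-1}\Psi_n(t)=\theta+o_P(n^{-1/4})$, uniformly on the ball $|t-\theta|\le n^{-1/4}$. With probability tending to one, this continuous map sends the ball into itself. By Brouwer's theorem it then has a fixed point, which is a root of $\Psi_n$.

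Finally, $|\mu(t)|\ge c|t-\theta|$ on $\Theta_0$ for some $c>0$, because $\mathcal J$ is nonsingular and $\mu$ has no other zero in this compact set. For any root $\hat\theta\in\Theta_0$, (8) therefore gives
$$c|\hat\theta-\theta|\le O_P(n^{-1/2})+o_P(1)|\hat\theta-\theta|,$$
so $\hat\theta-\theta=O_P(n^{-1/2})$. Now (8) reads $\mathcal J\sqrt n(\hat\theta-\theta)=\sqrt n\,\Psi_n(\theta)+o_P(1)$, and (7) completes the proof. $\square$

For the next result, an estimator is called semiparametrically efficient if it is regular in the model with unknown margins and no regular estimator has a smaller asymptotic covariance matrix.

**Theorem 2.** *For the Gaussian copula with an unrestricted positive definite correlation matrix, Conditions 1–3 hold, and the SSP estimator is semiparametrically efficient.*

We prove this in Appendix A.1.

### 3.2. Comparison with the original conditions

Condition 1 of [9] requires, for each parameter value and each component of $\phi$, continuous differentiability and the bounds
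$$|\phi|\le\prod_lr_l(u_l),\qquad|\partial_j\phi|\le\tilde r_j(u_j)\prod_{l\ne j}r_l(u_l),\tag{9}$$
where $\prod_lr_l$ and $q_j\tilde r_j\prod_{l\ne j}r_l$ are square integrable under $C$. The functions $r_l$, $\tilde r_j$ and $q_j$ are positive and symmetric about $1/2$. Each $r$ is reproducing u-shaped: on $(0,1/2]$ it decreases and satisfies $r(\beta s)\le M_\beta r(s)$ for all small $\beta>0$. Each $q$ increases on $(0,1/2]$ and has $\int_0^1q^{-2}<\infty$.

For $\mathbf v\in N(\mathbf u)$, we have $\min(v_j,1-v_j)\ge\min(u_j,1-u_j)/\lambda$. Moreover, $s/q(s)^2\le\int_0^1q^{-2}$ for $s\le1/2$. Consequently,
$$r^*\le\text{const}\cdot r,\qquad w\le\text{const}\cdot q.\tag{10}$$
The original condition thus implies our Condition 1, and only the first moment of $q_j\tilde r_j\prod_{l\ne j}r_l$ is needed.

The remaining assumptions of [9] are Tsukahara's (A.2)–(A.5). They are not reproduced there, but are described as the usual maximum likelihood conditions, imposed on $\phi$. We have not been able to check Tsukahara's own wording. Condition 2 follows the form in which Brahimi and Necir [4] apply his theorem.

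Condition 3 covers the two natural ways of making such assumptions locally uniform. By (10), case (b) holds if the functions in (9) can be kept fixed for $t$ near $\theta$. Case (a) holds if $\dot\phi$ is dominated by an integrable product or sum of reproducing u-shaped functions, as in Omelka *et al.* [15]. If the original assumptions are read with no uniformity of either kind, then Condition 3 is an additional hypothesis. On that reading, however, the original conclusion is false, as Example 4.3 shows.

### 3.3. C-vines and other regular vines

Only the definition of $\psi_\ell$ depends on the type of vine. Both theorems, with the same proofs, therefore hold for C-vines and all other regular vines.

## 4. Examples

**Example 4.1.** The weaker integrability in Condition 1 matters for the Gaussian copula. Let $Z_j=\Phi^{-1}(U_j)$, where $\Phi$ is the standard normal distribution function. By (11) below, the score of the first pair-copula, with correlation $\tau$, has derivative
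$$\partial_1\phi_{12}=\frac{(1+\tau^2)Z_2-2\tau Z_1}{(1-\tau^2)^2\,\Phi'(Z_1)}.$$
Given $Z_1$, the numerator has a constant positive variance. Hence, for some $c>0$,
$$\mathrm E\{w(U_1)\partial_1\phi_{12}\}^2\ge c\int_{-\infty}^{\infty}\frac{\Phi(z)\{1-\Phi(z)\}}{\Phi'(z)}\,\mathrm dz=\infty,$$
since the integrand is asymptotic to $1/|z|$. By (10), the square integrability printed in [9] fails for every Gaussian copula. Theorem 2 above does not assume it.

**Example 4.2.** In [9], the matrix $\mathcal K=\mathrm E(\phi\phi^T)$ is also said to be block diagonal, with one block per level. This does not hold in general. Take a four-dimensional Gaussian D-vine whose only nonzero parameter is $\rho_{14|23}=\rho$. The scores of $c_{34}$ and $c_{13|2}$ are $Z_3Z_4$ and $Z_1Z_3$. They belong to different levels, but their covariance is $\rho$. The full matrix $\mathcal K$ must therefore be used in $\mathbf V^{\rm SSP}$.

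**Example 4.3.** Condition 3 cannot be dropped, even for $d=2$. Let $b(u)=1-2u$. For $m\ge2$, choose a smooth function $s_m$, supported within distance $4^{-m}$ of $1/(m+1)$, with
$$|s_m|\le1,\qquad\int s_m=0,\qquad s_m\bigl(1/(m+1)\bigr)=1.$$
These supports are disjoint. Let $\eta$ be smooth and supported in $(1,2)$, with $|\eta|\le1/4$, $\eta(3/2)=0$ and $\eta'(3/2)=\epsilon\in(0,1/6)$. By scaling $\eta$ down, we may assume that
$$G(x,y)=-\frac x9+\frac{\eta'(x)y}{1+\eta(x)y}$$
satisfies $\partial G/\partial x\le-1/18$ for $|y|\le1$. For $|t|<1/2$,
$$c(u_1,u_2;t)=1+\Bigl\{t\,b(u_1)+\sum_{m\ge2}s_m(u_1)\,\eta(t\sqrt m)\Bigr\}b(u_2)$$
is a copula density. It is at least $1/4$ and is jointly smooth for $\mathbf u\in(0,1)^2$.

For each $t$, only finitely many terms contribute, so the original Condition 1 holds with constant bounds. The $r$th derivative of $\log c$ in $t$ is bounded by a multiple of $1+\sum_mm^{r/2}I(s_m(u_1)\ne0)$, which has moments of all orders. At $\theta=0$, we have $\phi=b(u_1)b(u_2)$, $\mathcal J=\mathcal K=1/9$ and $W=0$. Thus Condition 2 holds for small $\Theta_0$, and $\mathbf V^{\rm SSP}=9$. Nevertheless, no sequence of roots satisfies $\sqrt n\,\hat\theta\xrightarrow{d}\mathcal N(0,9)$; see Appendix A.2.

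## 5. Concluding remarks

The asymptotics of the SSP estimator reduce to two cases. For compactly supported scores, uniform continuity and a variance calculation suffice. What remains near the boundary is small in mean, by Lemma 1 and dominated convergence. This requires neither a weighted empirical process nor second derivatives in $\mathbf u$.

The proof of Theorem 1 uses nothing about $\phi$ beyond Conditions 1–3, so it also covers the ordinary pseudo-likelihood estimator. It does rely on independent observations and a fixed dimension, and does not replace the results of [3, 6, 7] outside that setting.

## Appendix

### A.1. Proof of Theorem 2

Here $\theta$ consists of the $d(d-1)/2$ partial correlations of the vine. They parametrise the positive definite correlation matrices $R=R(\theta)=(\rho_{ab})$ smoothly and bijectively [2]. Put $z_j=\Phi^{-1}(u_j)$ and $Z_j=\Phi^{-1}(U_j)$.

*The conditions.* The arguments of $c_{ab|v}$ are $\Phi(x)$ and $\Phi(y)$, where $x$ and $y$ are the standardised residuals of $z_a$ and $z_b$ given $\mathbf z_v$. These are linear in $\mathbf z$, with coefficients that are smooth in the parameters of earlier levels. The score for the parameter $\tau$ of this pair-copula is
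$$\frac{\tau(1-\tau^2)-\tau(x^2+y^2)+(1+\tau^2)xy}{(1-\tau^2)^2}.\tag{11}$$
At the true parameter, $x$ and $y$ have unit variances and covariance $\tau$. Hence the score has mean zero, and $\mathcal J$ is triangular with diagonal entries $(1+\tau^2)/(1-\tau^2)^2>0$.

The normal tail bounds give $|z_l|\le c\,w(u_l)^{-1/2}$ and $1/\Phi'(z_j)\le c\,w(u_j)^{-2}$. On $N(\mathbf u)$, each $w(u_l)$ changes by at most a factor $\lambda$. Since $\phi$ is quadratic in $\mathbf z$, both $h^*$ and $w(u_j)(\partial_j\phi)^*$ are at most a constant times $\sum_lw(u_l)^{-3/2}$, which is integrable. Conditions 1, 2 and 3(a) follow, for small $\Theta_0$.

No choice between roots is needed. Proposition 1, applied to $f=\mathbf z\mathbf z^T$, shows that the second-moment matrix of the normal scores $\Phi^{-1}(\hat U_{jk})$ tends to $R$ in probability. If the earlier levels are estimated consistently, the sample mean of the numerator in (11) therefore tends to $(1+\tau^2)(\tau_0-\tau)$, uniformly on $[-1,1]$, where $\tau_0$ is the true value. So an interior maximiser exists with probability tending to one, and every root is consistent. Thus (6) applies to the stepwise maximiser.

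*The influence function.* For every $t$, the score is affine in $\mathbf z\mathbf z^T$ and has mean zero under $R(t)$. Hence
$$\phi(\mathbf u;t)=L_t\{\mathbf z\mathbf z^T-R(t)\},$$
where $L_t$ is a linear map on symmetric matrices, smooth in $t$. Differentiating at $\theta$ and taking expectations gives $\mathcal J=L\dot R$, where $L=L_\theta$ and $\dot R$ is the derivative of $R$ at $\theta$. Since $\mathcal J$ is nonsingular, $\dot R$ is injective. By a dimension count, its range consists of all symmetric matrices $H$ with zero diagonal. For these,
$$\dot R\,\mathcal J^{-1}L(H)=H.\tag{12}$$

Let $e_j$ be the $j$th unit vector and $E_j=e_je_j^T$. We have $\partial_j\phi=L(e_j\mathbf z^T+\mathbf ze_j^T)/\Phi'(z_j)$ and $\mathrm E(\mathbf Z\mid Z_j=s)=sRe_j$. Therefore
$$W_j[\partial_j\phi](U_j)=L(E_jR+RE_j)\int_{-\infty}^\infty s\{I(Z_j\le s)-\Phi(s)\}\,\mathrm ds=\frac{1-Z_j^2}2\,L(E_jR+RE_j).$$
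To evaluate the integral, replace $\Phi(s)$ by $I(\xi\le s)$ for an independent standard normal $\xi$. This gives $(\xi^2-Z_j^2)/2$, which we then average over $\xi$.

Summing over $j$, we obtain $\phi+W=L\{H(\mathbf Z)\}$, where
$$H_{ab}(\mathbf Z)=Z_aZ_b-\tfrac12\rho_{ab}(Z_a^2+Z_b^2).$$
This matrix has zero diagonal. By (6), (12) and the delta method,
$$\sqrt n\{R(\hat\theta)-R\}=\frac1{\sqrt n}\sum_{k=1}^nH(\mathbf Z_k)+o_P(1).\tag{13}$$

*Efficiency.* Consider the submodel $X_j=F_j^{-1}(\Phi(Y_j))$, where $\mathbf Y\sim\mathcal N(0,\Sigma)$, the $F_j$ are fixed and $\Sigma$ is unknown. It passes through the true distribution at $\Sigma=R$ and is a full exponential family. Its maximum likelihood estimator of $\rho_{ab}$ is $S_{ab}/\sqrt{S_{aa}S_{bb}}$, with $S=n^{-1}\sum_k\mathbf Y_k\mathbf Y_k^T$. This estimator is regular and attains the information bound of the submodel. By the delta method, it has exactly the expansion (13).

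By contiguity, $R(\hat\theta)$ is then also regular in the submodel. Its law does not depend on the margins, because it is a function of the ranks. It is therefore regular in the full semiparametric model. Any other estimator that is regular in the full model is regular in the submodel. By the convolution theorem ([19], Theorem 8.8), its limit law is that of (13) convolved with another distribution. Hence $R(\hat\theta)$ is efficient. So is $\hat\theta$, since $\dot R$ is invertible on its range. $\square$

### A.2. Computations for Example 4.3

Let $n\to\infty$ with $n+1$ prime, and put $t=x/\sqrt n$, where $|x|\le x_0$. Only terms with $m>n/x_0^2$ contribute to the density or its score. By primality,
$$\Bigl|\frac k{n+1}-\frac1{m+1}\Bigr|\ge\frac1{(n+1)(m+1)},\qquad1\le k\le n,$$
unless $m=n$ and $k=1$. For large $n$, the contributing functions $s_m$ therefore vanish at all pseudo-observations, except that $s_n(1/(n+1))=1$.

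Let $\kappa$ be the index of the observation with the smallest first coordinate. Separate this term from $\Psi_n$, expand the others in $t$, and apply Proposition 1 to $b(u_1)b(u_2)$ and to its square. Uniformly in $|x|\le x_0$, this gives
$$\sqrt n\,\Psi_n(x/\sqrt n)=Q_n+G(x,Y_n)+o_P(1),$$
where
$$Q_n=\frac1{\sqrt n}\sum_{k\ne\kappa}b(U_{1k})b(U_{2k}),\qquad Y_n=b(U_{2\kappa}).$$
At $\theta=0$, the two coordinates are independent. Thus $Y_n$ is uniform on $(-1,1)$ and independent of $Q_n$, and $Q_n\xrightarrow{d}\mathcal N(0,1/9)$.

Suppose that $\hat\theta$ is a sequence of roots with $\sqrt n\,\hat\theta=O_P(1)$. Since $\partial G/\partial x\le-1/18$, the variable $\sqrt n\,\hat\theta$ differs by $o_P(1)$ from the unique zero of $Q_n+G(\cdot,Y_n)$. That zero is a continuous function of $(Q_n,Y_n)$, and it is at most $3/2$ exactly when $Q_n\le1/6-\epsilon Y_n$. With $Y$ uniform on $(-1,1)$, it follows that
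$$\mathrm P(\sqrt n\,\hat\theta\le3/2)\to\mathrm E\,\Phi(1/2-3\epsilon Y)<\Phi(1/2),$$
by the strict concavity of $\Phi$ on $(0,\infty)$. A limit $\mathcal N(0,9)$ would give $\Phi(1/2)$.
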